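# Lower Bounds for Bootstraps of Degenerate Markov *U*-Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exchangeably weighted bootstraps of Markov *U*-processes have been studied through weak convergence. We ask how far such results can be strengthened in Kolmogorov distance. Consider a stationary, irreducible, aperiodic finite chain and a completely degenerate kernel of order $m\ge2$ with a nonconstant limit. Let $\rho$ be the maximal correlation of two consecutive observations. If $\rho<1$, a weighted regenerative bootstrap has error at most $n^{-1/4}$, up to logarithms, for every $m$. If $\rho=1$, and the asymptotic covariance has rank at least two when $m$ is even, there is a fixed kernel whose local minimax error is at least of order $n^{-1/(2m)}$, even when the stationary law is known. The same bootstrap attains this rate up to logarithms. For *U*-processes, no rate is possible in general. For every $m\ge2$ we construct a one-parameter model and a bounded finite-dimensional class of kernels such that every estimator of the law of the supremum is inconsistent in Kolmogorov distance at almost every parameter.

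## 1. Introduction

Let $(X_i)_{i\ge1}$ be a stationary Markov chain on $E$ with invariant law $\mu$. A symmetric kernel $h:E^m\to\mathbb R$ is *canonical*, or completely degenerate, if its $\mu$-integral in any one variable vanishes. The corresponding normalized *U*-statistic is

$$T_n(h)=n^{-m/2}\sum_{(i_1,\dots,i_m)\in I_n^m}h(X_{i_1},\dots,X_{i_m}),$$

where $I_n^m$ consists of the $m$-tuples of distinct indices in $\{1,\dots,n\}$. Letting $h$ range over a class gives a *U*-process [1]. The limit laws depend on the unknown distribution, which motivates resampling. Exchangeable weights were treated in [2] for empirical processes and in [3] for *U*-processes of independent data. Regenerative bootstraps for Markov chains were developed in [4,5] and applied to nondegenerate *U*-statistics in [6]. Soukarieh and Bouzebda [7] combined the two approaches. Their Theorem 3 asserts conditional weak convergence for canonical kernels of any order, under moment conditions on the regeneration blocks and a uniform entropy condition.

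Quantitative results for degenerate *U*-statistics mostly concern independent data and Gaussian approximation. For degeneracy of order two, see [8] and the recent optimal bounds for fixed kernels in [9]. Following an example of Senatov, the authors of [10,11] obtained slow rates by adding a small linear term to a power of a normalized sum. Their data laws vary with $n$, and their lower bounds concern the replacement of the data by Gaussian variables. We instead bound the error of *every* estimator of the sampling distribution, a point of view that goes back to [12].

This paper identifies two limits on any improvement of [7].

The first is caused by dependence. For a finite chain with maximal correlation $\rho<1$, a weighted bootstrap has Kolmogorov error at most $n^{-1/4}$, up to logarithms, in every order. For *every* finite chain with $\rho=1$, subject to a rank condition when $m$ is even, some fixed kernel has local minimax error $n^{-1/(2m)}$, up to logarithms (Theorem 2 and Corollary 1). Overlapping pairs of coin tosses form such a chain. Thus no assumption on moments or on the decay of mixing coefficients gives an exponent free of $m$. The reason is that functions with bounded partial sums allow an $m$-th power of a Gaussian variable to occur as the limit for a fixed canonical kernel. Rare transitions then produce a small linear term like the one in [10].

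The second concerns processes. For every $m\ge2$, the supremum of a Gaussian chaos over a finite-dimensional class can have an atom. We use this to construct a model in which every estimator of the law of the supremum is inconsistent in Kolmogorov distance at almost every parameter (Theorem 3).

Section 2 fixes the notation. Section 3 contains the tools and the upper bounds, and Section 4 the lower bounds. Examples follow in Section 5 and open points in Section 6. The proofs are in Section 7, and the external results they use are stated in Appendix A.

## 2. Notation and Definitions

Throughout, $m\ge2$ and $\delta=n^{-1/2}$. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. Constants $c,C$ may change from line to line.

### 2.1. Markov Chain

The chain is stationary and Harris recurrent, with an atom $A$ such that $\mu(A)>0$. Let $\tau$ be the return time to $A$ and $\alpha=\mathbb E_A\tau$. The visit times $1\le t_0<t_1<\cdots$ define blocks $B_j=\{t_{j-1}+1,\dots,t_j\}$, $j\ge1$, on which the pieces of the path are i.i.d. Let $l_n$ be the number of blocks contained in $\{1,\dots,n\}$. For a bounded $\phi:E\to\mathbb R^d$ with $\mu(\phi)=0$, put

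$$S_n=\frac1{\sqrt n}\sum_{i\le n}\phi(X_i),\qquad M_n=\frac1n\sum_{i\le n}\phi\phi^{\mathsf T}(X_i),\qquad Y_j=\sum_{i\in B_j}\phi(X_i).$$

Then $S_n$ converges in law to $Z\sim N(0,\Sigma)$, where $\Sigma=\alpha^{-1}\operatorname{Cov}(Y_1)$.

A *finite chain* is one with $2\le|E|<\infty$ and an irreducible aperiodic transition matrix $P$. Any state serves as an atom. The *maximal correlation* $\rho(P)$ is the norm of $P$ on the space $L^2_0(\mu)$ of centered functions. We write $\operatorname{rk}(P)$ for the rank of the asymptotic variance, viewed as a quadratic form on $L_0^2(\mu)$.

### 2.2. Exchangeable Weights

Given the sample, with $l_n=l\ge2$, draw weights $w_1,\dots,w_l$ from a law that depends only on $l$ and satisfies:

**(W)** The weights are exchangeable, $\sum_jw_j=0$, $\sum_jw_j^2=l$, and $\mathbb P(\max_j|w_j|>\log^2l)=O(l^{-L})$ for every $L$.

Resampling weights $\xi_j$ with sum $l$ give $w_j=(\xi_j-1)/\hat c$, where $\hat c^2=l^{-1}\sum_j(\xi_j-1)^2$. If $\hat c=0$, use a random permutation of any fixed vector satisfying the two constraints. Condition (W) covers Efron's scheme, the Bayesian scheme with exponential variables, and the delete-$h$ jackknife when $h/l$ has a limit in $(0,1)$.

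### 2.3. Kernels and Gaussian Chaos

Let $H_k$ be the monic Hermite polynomials, and let $\mathscr H_m$ be the span of the products $\prod_{j\le d}H_{k_j}(x_j)$ with $\sum_jk_j=m$. This space is rotation invariant and contains the harmonic homogeneous polynomials of degree $m$. Each $f\in\mathscr H_m$ satisfies

$$\Delta f-x\cdot\nabla f+mf=0, \tag{1}$$

and equals $e^{-\Delta/2}q$, where $q(x)=\langle a,x^{\otimes m}\rangle$ for a unique symmetric tensor $a$. Define the canonical kernel

$$h_{f,\phi}(x_1,\dots,x_m)=\langle a,\phi(x_1)\otimes\cdots\otimes\phi(x_m)\rangle .$$

For a finite chain, every canonical kernel has this form, with $\phi$ an orthonormal basis of $L_0^2(\mu)$.

### 2.4. The Bootstrapped Statistic and Its Risk

Set $W_i=w_j$ if $i\in B_j$ and $j\le l_n$. Set $W_i=0$ at the remaining times, and at all times if $l_n\le1$. Define

$$T_n^*(h)=n^{-m/2}\sum_{I_n^m}W_{i_1}\cdots W_{i_m}\,h(X_{i_1},\dots,X_{i_m}). \tag{2}$$

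We write $\mathbb P^*$ for probability given the sample.

**Remark 1.** Formula (2) is a dependent wild bootstrap [13] built on regeneration blocks. Unlike the block statistic in [7], it retains terms with several indices in one block. These terms matter. For $h=\phi\otimes\phi$ with $\mu(\phi^2)=1$, the limit of $T_n(h)$ is $Z^2-1$, which is not centered unless $\Sigma=1$.

Let $T_n$ be a real statistic and $\mathbb Q$ a law of the sample. An *estimator* $\hat F_n$ is any function $\mathbb R\to[0,1]$ computed from the sample. Its risk is

$$R_n(\mathbb Q)=\mathbb E_{\mathbb Q}\sup_t\big|\hat F_n(t)-\mathbb Q(T_n\le t)\big| .$$

We also index the risk by the transition matrix or by a parameter. The bootstrap estimator is $\hat F_n(t)=\mathbb P^*(T_n^*(h)\le t)$.

### 2.5. Technical Assumptions

The upper bounds use the following conditions, for some $K\ge1$.

**(H.1)** $\mathbb E_Ae^{\tau/K}\le K$.

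**(H.2)** $h=h_{f,\phi}$, where $\mu(\phi)=0$, $\mu(\phi\phi^{\mathsf T})=I_d$, $|\phi|\le K$, $|a|\le K$ and $\operatorname{Var}f(Z)\ge1/K$.

## 3. Preliminary Results

The first two lemmas are versions of classical identities.

**Lemma 1.** *For a finite chain, $\operatorname{rk}(P)\ge1$, and the asymptotic variance is nonsingular on $L_0^2(\mu)$ if and only if $\rho(P)<1$. If $\psi\in L_0^2(\mu)$ has asymptotic variance zero and $g\in L_0^2(\mu)$ solves $g-Pg=\psi$, then almost surely*

$$\sum_{i=j}^k\psi(X_i)=g(X_j)-Pg(X_k). \tag{3}$$

**Lemma 2.** *Let $y_1,\dots,y_n\in\mathbb R^d$ and $S=\sum_iy_i$. Put $\mathcal D_2=\sum_i(y_i\cdot\nabla)^2-\Delta$ and $\mathcal D_k=\sum_i(y_i\cdot\nabla)^k$ for $k\ge3$. Then*

$$\sum_{I_n^m}\langle a,y_{i_1}\otimes\cdots\otimes y_{i_m}\rangle=\Big[\exp\Big(\sum_{k=2}^m\frac{(-1)^{k-1}}k\mathcal D_k\Big)f\Big](S). \tag{4}$$

*Consequently, if $|a|,|\phi|\le K$, then with $C=C(d,m,K)$,*

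$$|T_n(h_{f,\phi})-f(S_n)|\le C(|M_n-I|+\delta)(1+|S_n|)^{m-2}, \tag{5}$$

$$\big|T_n(h_{f,\phi})-f(S_n)+\tfrac12\langle M_n-I,\nabla^2f(S_n)\rangle\big|\le C(|M_n-I|^2+\delta)(1+|S_n|)^{m-2}. \tag{6}$$

Part (a) of the next lemma is a fixed-dimensional form of Kane's anticoncentration inequality [14]. Part (b) improves it by using (1). Its proof adapts covering arguments for critical sets of elliptic equations; see [15].

**Lemma 3.** *Let $Z$ be a centered Gaussian vector in $\mathbb R^d$ with covariance between $K^{-1}I$ and $KI$, and let $0<r\le1$. There is $C=C(d,m,K)$ such that:*

*(a) for every nonzero polynomial $g$ of degree at most $m$,*
$$\mathbb P\Big(|g(Z)|\le\sum_{k=1}^mr^k|\nabla^kg(Z)|\Big)\le Cr;$$

*(b) for every nonzero $f\in\mathscr H_m$ and every $t\in\mathbb R$,*
$$\mathbb P\Big(|f(Z)-t|\le\sum_{k=3}^mr^k|\nabla^kf(Z)|\Big)\le Cr^{3/2}.$$

Write $\eta_n\prec b_n$ if for every $L$ there is $C$ with $\mathbb P(|\eta_n|>Cb_n\log^Cn)\le Cn^{-L}$. Here $C$ may depend only on $L,d,m,K$ and the weight scheme.

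**Lemma 4.** *Assume (W), (H.1) and (H.2). Let either $y_i=\delta\phi(X_i)$ or $y_i=\delta W_i\phi(X_i)$. Then $\max_i|y_i|\prec\delta$ and $\sum_iy_iy_i^{\mathsf T}-I\prec\delta$. On an extension of the probability space,*

$$\sum_iy_i=\Sigma^{1/2}(G+v)+v',\qquad G\sim N(0,I_d),\quad v\prec n^{-1/4},\quad v'\prec n^{-1/2}.$$

*In the bootstrap case, $G$ is independent of the sample.*

**Theorem 1.** *Assume (W), (H.1) and (H.2), and let $F$ be the distribution function of $f(Z)$. For $n\ge m$,*

$$\sup_t|\mathbb P(T_n(h)\le t)-F(t)|+\mathbb E\sup_t|\mathbb P^*(T_n^*(h)\le t)-F(t)|\le Cn^{-1/(2m)}\log^Cn .$$

*If also $\Sigma\ge K^{-1}I$, the right side can be replaced by $Cn^{-1/4}\log^Cn$. The constants depend only on $d,m,K$ and the weight scheme.*

## 4. Lower Bounds for Every Estimator

All models in this section have finite state spaces and bounded kernels, so they satisfy the moment conditions (C.1)–(C.4) of [7]. Condition (C.5) there requires a nonzero first projection, which no canonical kernel of order $m\ge2$ has.

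### 4.1. A Dichotomy for Finite Chains

Let $\Pi$ be the transition matrix whose rows all equal $\mu$.

**Theorem 2.** *Let $P$ be a finite chain with $\rho(P)=1$. If $m$ is even, assume $\operatorname{rk}(P)\ge2$. There are a canonical kernel $h$ of order $m$ and constants $\lambda,c>0$ with the following properties. Under $P$, the statistic $T_n(h)$ converges in law to the $m$-th power of a nondegenerate centered Gaussian variable. For*

$$P_n=(1-\lambda/n)P+(\lambda/n)\Pi,$$

*all large $n$, and every estimator of the law of $T_n(h)$,*

$$\max\{R_n(P),R_n(P_n)\}\ge c\,n^{-1/(2m)} .$$

Both chains have invariant law $\mu$, so knowing $\mu$ does not help. For independent data, knowing $\mu$ would determine the law of $T_n(h)$ exactly.

For a neighborhood $\mathscr U$ of $P$, let $\mathscr U_h$ consist of the finite chains in $\mathscr U$ for whose invariant law $h$ is canonical.

**Corollary 1.** *Let $P$ be a finite chain and $h$ a canonical kernel of order $m$ such that $T_n(h)$ has a nonconstant limit. Assume (W). For every sufficiently small $\mathscr U$:*

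*(a) the bootstrap (2) has risk at most $Cn^{-1/(2m)}\log^Cn$, uniformly on $\mathscr U_h$;*

*(b) if $\rho(P)<1$, this bound improves to $Cn^{-1/4}\log^Cn$;*

*(c) if $P$ and $h$ are as in Theorem 2, then for all large $n$,*

$$c\,n^{-1/(2m)}\le\inf_{\hat F_n}\sup_{Q\in\mathscr U_h}R_n(Q)\le Cn^{-1/(2m)}\log^Cn .$$

### 4.2. Failure at Almost Every Parameter

For $\theta\in(0,1)$, let $\zeta_i=(\zeta_i^{(1)},\zeta_i^{(2)})$ be i.i.d., equal to $0$ with probability $1-\theta$ and uniform on $\{-1,1\}^2$ otherwise. They are centered, with covariance $\theta I_2$.

**Theorem 3.** *Let $X_i=\zeta_i$ and $m\ge2$. There is a countable, uniformly bounded class $\mathscr F$ of kernels of order $m$, canonical for every $\theta$ and contained in a linear space of dimension at most $m+1$, with the following property. For every sequence of estimators of the law of $\sup_{h\in\mathscr F}|T_n(h)|$,*

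$$\limsup_{n\to\infty}R_n(\theta)>0\quad\text{for Lebesgue-almost every }\theta .$$

Such a class is of VC type and satisfies the entropy conditions of [3,7]. Weak convergence under those conditions therefore cannot be upgraded to Kolmogorov consistency for the supremum, by any method.

The exponents in Theorem 1 also occur at fixed parameters.

**Theorem 4.** *Consider either of the following cases:*

*(a) $X_i=\zeta_i$, $m\ge2$ and $\gamma=1/4$;*

*(b) $X_i=(\zeta_i,\zeta_{i+1})$, $m$ even and $\gamma=1/(2m)$.*

*There is a kernel $h$ of order $m$, canonical and with a nonconstant limit for every $\theta$, such that every sequence of estimators of the law of $T_n(h)$ satisfies $\limsup_nn^\gamma R_n(\theta)>0$ for Lebesgue-almost every $\theta$.*

## 5. Applications

**Example 1 (Reversible chains).** A reversible finite chain is self-adjoint on $L_0^2(\mu)$, with eigenvalues in $(-1,1)$. Hence $\rho(P)<1$, and Corollary 1(b) applies to every nonzero canonical kernel.

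**Example 2 (Serial statistics).** Statistics for serial dependence use the chain of overlapping pairs $X_i=(\eta_i,\eta_{i+1})$. Let the $\eta_i$ be i.i.d., with support of finite size $k\ge2$. Then $\|Pg\|=\|g\|$ exactly when $g$ depends only on the first letter. By the proof of Lemma 1, $\rho(P)=1$ and $\operatorname{rk}(P)=k^2-k\ge2$. Theorem 2 applies in every order, although the chain is 1-dependent.

**Example 3 (Supremum tests).** An atom in the limit can also invalidate bootstrap $p$-values. Let $X_i=R_i\varepsilon_i$ be i.i.d., with $R_i$ uniform on $\{0,\sqrt2\}$ and independent of $\varepsilon_i$, which is uniform on $\{-1,1\}^d$, $d\ge2$. Take

$$h_e(x,y)=\langle x,y\rangle-\langle e,x\rangle\langle e,y\rangle,\qquad |e|=1,$$

and attach standardized Efron weights to the observations. Let $\hat p=\mathbb P^*(\sup_e|T_n^*(h_e)|\ge\sup_e|T_n(h_e)|)$. Then

$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb E\,|\hat p-\tfrac12|=0. \tag{7}$$

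For large fixed $d$, the $p$-value thus concentrates near $1/2$, and a nominal $5\%$ test has asymptotic size close to zero. The proof is in Section 7.

## 6. Conclusions

For finite chains, apart from the case of even order and $\operatorname{rk}(P)=1$, the maximal correlation decides whether the attainable Kolmogorov rate deteriorates to $n^{-1/(2m)}$. In Theorems 2 and 4, the loss occurs near a point where the limiting density is unbounded, so faster rates at other quantiles are not excluded. For suprema, Example 3 shows that ordinary test levels can be affected. We have not removed the logarithms from the upper bounds, and we have proved them only for kernels of finite rank.

## 7. Mathematical Development

**Proof of Lemma 1.** The operator $I-P$ is invertible on $L_0^2(\mu)$. For any $\psi=g-Pg$, the two sides of (3) differ by $\sum_{i=j}^{k-1}(g(X_{i+1})-Pg(X_i))$. The summands are martingale differences with variance $\|g\|^2-\|Pg\|^2$, which is therefore the asymptotic variance of $\psi$. This gives (3) and the equivalence. If the rank were zero, $P$ would be an isometry of $L_0^2(\mu)$, contradicting $P^k\to0$ there. □

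**Proof of Lemma 2.** Since $q$ is homogeneous of degree $m$, the left side of (4) equals $[\prod_i(1+y_i\cdot\nabla)q](0)$. The operators $y_i\cdot\nabla$ commute and are nilpotent on polynomials of degree at most $m$. Write the product as the exponential of the sum of the logarithms. The first-order term gives translation by $S$, and $e^{-\Delta/2}q=f$. This proves (4).

For $y_i=\delta\phi(X_i)$, the coefficient matrix of $\mathcal D_2$ is $M_n-I$, which is bounded. The coefficients of the other $\mathcal D_k$ are $O(\delta)$. Expanding the exponential gives (5) and (6). □

**Proof of Lemma 3.** (a) Choose finitely many unit vectors $e$ such that $|b|\le C\max_e|\langle b,e^{\otimes k}\rangle|$ for all symmetric $k$-tensors $b$, $k\le m$. At a point of the set in question, $|g|\le Cr^k|\partial_e^kg|$ for some $e$ and $k$. On almost every line parallel to $e$, the restriction of $g$ is a nonzero polynomial. If $z_j$ are its complex roots, then

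$$|g^{(k)}(s)|\le|g(s)|\Big(\sum_j|s-z_j|^{-1}\Big)^k .$$

So the point is within $Cr$ of a root. By Fubini's theorem, the set has Lebesgue measure at most $Cr$ in every unit cube. Summing over cubes against the Gaussian density proves (a).

(b) *Step 1: a compact family.* Let $Q_0=[-\frac12,\frac12]^d$. Let $\mathscr G$ consist of the polynomials $g$ of degree at most $m$ with $\sup_{Q_0}|g|=1$ whose partial derivatives $u=\partial_jg$ all solve one equation

$$\Delta u-(b+\beta y)\cdot\nabla u+(m-1)\beta u=0, \tag{8}$$

where $\beta\in[0,1]$ and $\sup_{Q_0}|b+\beta y|\le1$. This family is compact. It is preserved by restricting to a subcube, rescaling that subcube to $Q_0$ and normalizing. Put

$$\Phi(r)=\sup_{g\in\mathscr G}\operatorname{Leb}\Big\{y\in Q_0:|g|\le\sum_{k\ge3}r^k|\nabla^kg|\Big\},\qquad r>0 .$$

*Step 2: the singular set.* For $g\in\mathscr G$, the algebraic set $\{g=0,\nabla g=0,\nabla^2g=0\}$ has codimension at least two, and is empty if $d=1$. This is clear for constant $g$. Otherwise, take $u=\partial_jg\not\equiv0$. At a point of the set, $u$ vanishes to some order $k\ge2$, and its leading form is harmonic by (8). Some derivative $u_1$ of $u$ of order $k-2$ therefore has a nonzero traceless Hessian at that point. This Hessian has rank at least two. Nearby zeros of $u$ of order $k$ satisfy $\nabla u_1=0$, so they lie in a submanifold of codimension two.

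Divide $Q_0$ into $J^d$ closed subcubes. By Theorem A4, the singular set meets at most $C_0J^{d-2}$ of them, where $C_0=C_0(d,m)$. Fix $J\ge2$ with $C_0J^{-1/2}\le\frac12$. There is $\kappa>0$ such that, for every $g\in\mathscr G$,

$$|g|+|\nabla g|+|\nabla^2g|\ge\kappa$$

outside at most $C_0J^{d-2}$ subcubes. Otherwise, a convergent sequence of counterexamples with $\kappa\to0$ would contradict the preceding count.

*Step 3: iteration.* Let $r\le1$. On the set defining $\Phi(r)$ we have $|g|\le C_1r^3$. Put $s=(2C_1r^3/\kappa)^{1/2}$. If $s\le1$, then at points of this set outside the exceptional subcubes, $|\nabla g|+|\nabla^2g|\ge\kappa/2$, and hence $|g|\le s|\nabla g|+s^2|\nabla^2g|$. By the proof of (a), these points have measure at most $Cs$. That bound is trivial if $s>1$. Rescaling the exceptional subcubes gives

$$\Phi(r)\le Cr^{3/2}+C_0J^{-2}\Phi(Jr).$$

Thus $\Psi(r)=r^{-3/2}\Phi(r)$ satisfies $\Psi(r)\le C+\frac12\Psi(Jr)$ for $r\le1$, and $\Psi(r)\le1$ for $r\ge1$. Hence $\Psi$ is bounded.

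Finally, consider a unit cube within the ball of integer radius $R$ about the origin, and divide it into cubes of side $1/R$. By differentiating (1), the normalized rescaling of $f-t$ on each of these belongs to $\mathscr G$. The set in (b) therefore has measure at most $\Phi(Rr)\le C(Rr)^{3/2}$ in the unit cube. Summing against the Gaussian density completes the proof. □

**Proof of Lemma 4.** Rotate the coordinates so that $\Sigma=\operatorname{diag}(\sigma_k^2)$, and write $S=\sum_iy_i$ and $l=l_n$. For the coupling, it suffices to show

$$S_k-\sigma_kG_k\prec n^{-1/4}\sigma_k+n^{-1/2}. \tag{9}$$

Indeed, this error can be assigned to $v$ when $\sigma_k\ge n^{-1/4}$, and to $v'$ otherwise.

By (H.1) and stationarity, $t_0$ and the first $n$ block lengths are at most $\log^2n$ outside an event of probability $O(n^{-L})$, for every $L$. Truncation at this length changes block means and covariances by $O(n^{-L})$. We may therefore apply Bernstein's inequality and Theorem A1 as if block sums were bounded by $C\log^2n$. In particular, $l-N\prec n^{1/2}$ for $N=\lceil n/\alpha\rceil$. Sums up to the random index $l$ are handled by a union bound over its possible values.

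The bound on $\max_i|y_i|$ is immediate. Each block sum of $\phi\phi^{\mathsf T}$ has mean $\alpha I$, so Bernstein's inequality gives $M_n-I\prec\delta$. The bootstrap version follows from Theorem A2 and $\sum_jw_j^2=l$.

*The original sum.* Incomplete blocks contribute $\prec\delta$ to $S$. Bernstein's inequality gives

$$\sum_{j\le l}Y_{jk}-\sum_{j\le N}Y_{jk}\prec n^{1/4}\sigma_k+1 .$$

Apply Theorem A1, with $x=\log^2n$, to $\sum_{j\le N}Y_j$. Since $N\alpha/n=1+O(1/n)$, this proves (9).

*The bootstrap sum.* Let $\tilde Y_j=Y_j-l^{-1}\sum_{i\le l}Y_i$ and $\hat\Sigma=n^{-1}\sum_{j\le l}\tilde Y_j\tilde Y_j^{\mathsf T}$. Then $S=\delta\sum_jw_j\tilde Y_j$. After truncation, $Y_{ji}Y_{jk}$ has variance at most $C\sigma_i^2\log^4n$. Hence

$$\hat\Sigma_{ik}-\Sigma_{ik}\prec\delta\sigma_i+\delta^2. \tag{10}$$

Positive definite matrices satisfy $|\hat\Gamma^{1/2}-\Gamma^{1/2}|\le|\Gamma^{-1/2}(\hat\Gamma-\Gamma)|$. To see this, use an eigenbasis of $\Gamma$ on the left and one of $\hat\Gamma$ on the right, together with $|\sqrt y-\sqrt x|\le|y-x|/\sqrt x$. Taking $\Gamma=\Sigma+\delta^2I$ and $\hat\Gamma=\hat\Sigma+\delta^2I$, we obtain from (10) that

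$$\hat\Sigma^{1/2}-\Sigma^{1/2}\prec\delta. \tag{11}$$

We now use Hájek's coupling [16]. Condition on the sample and on the ordered weights $w_{(1)}\le\dots\le w_{(l)}$. Let $U_1,\dots,U_l$ be independent uniform variables on $(0,1)$, with ranks $\pi(j)$. Realize $w_j=w_{(\pi(j))}$, and put $w_j'=w_{(\lceil lU_j\rceil)}$. The $w_j'$ are conditionally i.i.d., with mean zero and variance one. Also $w_j-w_j'=e_{\pi(j)}$, where $e_i=w_{(i)}-w_{(\lceil lU_{(i)}\rceil)}$.

Hoeffding's inequality gives $b:=\max_i|\lceil lU_{(i)}\rceil-i|\prec n^{1/2}$. By monotonicity, $\sum_i|e_i|\le2b(w_{(l)}-w_{(1)})$. Thus $\max_i|e_i|\prec1$ and $\sum_ie_i^2\prec n^{1/2}$. The ranks are independent of the order statistics, and $\sum_j\tilde Y_j=0$. Theorem A2 and (10) therefore give

$$\sum_j(w_j-w_j')\tilde Y_{jk}\prec n^{1/4}\sigma_k+1 .$$

Applied conditionally, Theorem A1 gives $\delta\sum_jw_j'\tilde Y_j-\hat\Sigma^{1/2}G\prec\delta$, with $G$ conditionally standard Gaussian. In particular, $G$ is independent of the sample. Together with (11), this proves (9). □

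**Proof of Theorem 1.** Let $T$ denote $T_n(h)$ or $T_n^*(h)$, and let $S=\sum_iy_i$ be the corresponding sum. By Lemma 4, the coefficients of $\mathcal D_2$ are $\prec n^{-1/2}$. For $k\ge3$, those of $\mathcal D_k$ are $\prec n^{1-k/2}\le n^{-k/6}$. Hence (4) gives

$$T=f(S)+\sum_{k=2}^m\langle\epsilon_k,\nabla^kf(S)\rangle,\qquad\epsilon_2\prec n^{-1/2},\quad\epsilon_k\prec n^{-k/6}\ \ (k\ge3). \tag{12}$$

Let $p(x)=f(\Sigma^{1/2}x)$. Then $T-p(G+v)\prec n^{-1/2}$. Taylor expansion about $x$ and $\operatorname{Var}p(G)\ge1/K$ show that

$$\sum_{k=1}^m|\nabla^kp(x)|\ge c(1+|x|)^{-m}.$$

Take $r=Cn^{-1/(2m)}\log^Cn$ with $C$ large. We may assume $r\le1$, since otherwise the theorem is trivial. Outside an event $\Omega$ of probability $O(1/n)$,

$$|T-p(G)|\le\sum_{k=1}^mr^k|\nabla^kp(G)| .$$

The events $\{T\le t\}$ and $\{p(G)\le t\}$ can differ only when $|p(G)-t|\le|T-p(G)|$. By Lemma 3(a), their probabilities differ by at most $Cr+\mathbb P(\Omega)$, uniformly in $t$. In the bootstrap case the same bound holds conditionally, with $\mathbb P^*(\Omega)$ in place of $\mathbb P(\Omega)$. Taking expectations proves the first assertion.

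If $\Sigma\ge K^{-1}I$, put $Z=\Sigma^{1/2}G$, so that $S-Z\prec n^{-1/4}$. Expand (12) about $Z$. Outside an event of probability $O(1/n)$,

$$|T-f(Z)|\le\max\Big\{r|\nabla f(Z)|+r^2|\nabla^2f(Z)|,\ \sum_{k=3}^ms^k|\nabla^kf(Z)|\Big\},$$

where now $r=Cn^{-1/4}\log^Cn$ and $s=Cn^{-1/6}\log^Cn$. The two parts of Lemma 3 bound the resulting error by $C(r+s^{3/2})$. □

The lower bounds use Le Cam's two-point method. For laws $\mathbb Q_0,\mathbb Q_1$ on a finite sample space and any interval $\mathcal I$, the triangle inequality gives

$$R_n(\mathbb Q_0)+R_n(\mathbb Q_1)\ge\tfrac12\big|\mathbb Q_0(T_n\in\mathcal I)-\mathbb Q_1(T_n\in\mathcal I)\big|\sum_x\min\{\mathbb Q_0(x),\mathbb Q_1(x)\}. \tag{13}$$

The next lemma supplies the interval.

**Lemma 5.** *Let $p$ be a nonconstant real polynomial whose real zeros have largest multiplicity $k\ge2$. Let $T_n,V_n,u_n,\beta_n,G$ be real random variables such that $G\sim N(0,1)$ is independent of $(u_n,\beta_n)$, $\beta_n\ge1$ and $\mathbb E\beta_n^2\le K$. Suppose that, outside an event of probability $o(n^{-1/4})$,*

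$$|V_n-G|\le n^{-1/3},\qquad|u_n|\le n^{1/4},\qquad|T_n-p(V_n)-\delta u_n|\le\delta\beta_n(1+|V_n|)^m .$$

*There are $b,c,C>0$, depending only on $p,m,K$, such that:*

*(i) if $u_n=0$, then $\liminf_n\delta^{-1/k}\mathbb P(|T_n|\le b\delta)\ge c$;*

*(ii) in general, $\limsup_n\delta^{-1/k}\mathbb P(|T_n|\le b\delta)\le C\limsup_n\big(\mathbb E(1+|u_n|)^{-1}\big)^{1/2}$.*

**Proof.** Note that $n^{-1/4}\le\delta^{1/k}$, so the exceptional event is negligible. Let $z_0$ be a zero of multiplicity $k$. The event $\{|G-z_0|\le\delta^{1/k},\ \beta_n^2\le2K\}$ has probability at least $c\delta^{1/k}$. If $u_n=0$, the displayed bounds give $|T_n|\le b\delta$ on it, for a suitable $b$. This proves (i).

For (ii), also discard the negligible events $|G|>\log n$ and $\beta_n>n^{1/4}$. Then $|T_n|\le b\delta$ forces $p(V_n)=o(1)$, so $|V_n|\le C$. Thus $V_n$ belongs to

$$\mathcal J=\{z:|p(z)+\delta u_n|\le\delta\beta\},\qquad\beta=C\beta_n .$$

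Where $|p|$ is small, $|p'|\ge c|p|^{1-1/k}$. A change of variables on the intervals of monotonicity of $p$ gives

$$\operatorname{Leb}(\mathcal J)\le C\delta^{1/k}\int_{|y+u_n|\le\beta}|y|^{1/k-1}\,dy\le C\delta^{1/k}\beta\,(1+|u_n|)^{-1/2}.$$

The last step follows by considering $|u_n|\le2\beta$ and $|u_n|>2\beta$ separately. The set $\mathcal J$ has boundedly many components, and $G$ lies within $n^{-1/3}$ of it. Condition on $(u_n,\beta_n)$ and apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.**

*Step 1: the kernel.* Choose an orthonormal basis of $L_0^2(\mu)$ that diagonalizes the asymptotic variance. Let $\phi_1,\dots,\phi_{d_0}$ be the elements with asymptotic variances $\sigma_j^2>0$, where $d_0=\operatorname{rk}(P)$. By Lemma 1, there is also an element $\psi=g-Pg$ with asymptotic variance zero. Take $\phi=(\phi_1,\phi_2,\psi)$, omitting $\phi_2$ for odd $m$, and $h=h_{f,\phi}$ with

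$$f(x_1,x_2,y)=\operatorname{Re}(x_1+iy)^m+\begin{cases}H_m(y)/H_m'(0),&m\text{ odd},\\ \sigma_2^{-1}x_2\,H_{m-1}(y)/H_{m-1}'(0),&m\text{ even}.\end{cases}$$

This polynomial belongs to $\mathscr H_m$. Let $\omega(v)=1$ for odd $m$ and $\omega(v)=v_2$ for even $m$. For $|y|\le1$,

$$f(\sigma_1v_1,\sigma_2v_2,y)=(\sigma_1v_1)^m+y\,\omega(v)+O\big(y^2(1+|v|)^m\big). \tag{14}$$

By (5), the limit of $T_n(h)$ under $P$ is the $m$-th power of an $N(0,\sigma_1^2)$ variable.

*Step 2: a coupling under $P_n$.* Fix $\lambda\ge0$. To generate a path, cut each link $(i,i+1)$, $i<n$, independently with probability $\lambda/n$. Then run independent stationary $P$-chains on the resulting $N+1$ segments. Outside an event of probability $O(n^{-1/3})$, we have $N\le\log n$ and every segment has length at least $n^{2/3}$. Condition on such cuts.

Remove $\lceil\log^2n\rceil$ times from each end of a segment, and call the remainder its core. Since $P^j(x,\cdot)\to\mu$ geometrically, the joint law of the first state, the core and the last state is within $O(n^{-2})$ in total variation of the product of its marginals. Outside an event of probability $O(n^{-1})$, the endpoints therefore coincide with i.i.d. variables $\eta_j,\eta_j'$ of law $\mu$, independent of the cores.

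Apply Theorem A3 independently to each core. The sum of $(\phi_j/\sigma_j)_{j\le d_0}$ over a core of length $L$ is within a constant of an $N(0,LI)$ vector, outside an event of probability $O(n^{-1/3})$. Adding these Gaussian vectors and normalizing gives $G\sim N(0,I_{d_0})$. For the excluded cuts, draw $G$ and the $\eta_j,\eta_j'$ afresh. Then $G$, $N$ and the sequence $(\eta_j,\eta_j')$ are independent.

Put $V_j=\delta\sigma_j^{-1}\sum_{i\le n}\phi_j(X_i)$. Outside an event of probability $O(n^{-1/3}\log n)$, we have $|V-G|\le n^{-1/3}$ and, by (3),

$$\sum_{i\le n}\psi(X_i)=D_n:=\sum_{j=0}^N\big(g(\eta_j)-Pg(\eta_j')\big).$$

On the same event, every basis function with asymptotic variance zero has a sum bounded by $C\log n$.

*Step 3: separation of the laws.* The entries of $\phi\phi^{\mathsf T}-I$ belong to $L_0^2(\mu)$. On the event of Step 2, we therefore have $|M_n-I|\le C\delta(1+|V|)$. Let $G'=(G_2,\dots,G_{d_0})$. By (5) and (14), for all large $n$,

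$$\big|T_n(h)-(\sigma_1V_1)^m-\delta D_n\omega(G)\big|\le C_2\,\delta\,(1+|G'|)^m(1+|V_1|)^m,$$

where $C_2$ does not depend on $\lambda$. Thus Lemma 5 applies to $V_1$ and $G_1$, with

$$p(z)=(\sigma_1z)^m,\qquad k=m,\qquad u_n=D_n\omega(G),\qquad\beta_n=C_2(1+|G'|)^m .$$

When $\lambda=0$, the variable $D_n$ is bounded, so we may take $u_n=0$ after enlarging $C_2$.

As $n\to\infty$, $N$ converges in law to a Poisson variable with mean $\lambda$. The summands of $D_n$ are centered, with variance $2\|g\|^2>0$, and $\omega(G)\ne0$ almost surely. The central limit theorem gives

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathbb E(1+|u_n|)^{-1}=0 .$$

For a sufficiently large fixed $\lambda$, Lemma 5 now shows that the probabilities of $\{|T_n(h)|\le b\delta\}$ under $P$ and $P_n$ differ by at least $c\delta^{1/m}$ for all large $n$.

Every path has probability under $P_n$ at least $(1-\lambda/n)^{n-1}$ times its probability under $P$. Hence the last sum in (13) is at least $e^{-\lambda}/2$ for large $n$, and the theorem follows. □

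**Proof of Corollary 1.** Near $P$, the invariant law $\mu_Q$ is positive and continuous in $Q$. Gram–Schmidt orthogonalization gives an orthonormal basis of $L_0^2(\mu_Q)$ that is continuous in $Q$. The coefficients of $h$, the matrix $\Sigma$ and $\operatorname{Var}f(Z)$ are then continuous as well. Return times to a fixed state have uniformly exponential tails. Thus (H.1) and (H.2) hold on $\mathscr U_h$ with a single $K$. If $\rho(P)<1$, Lemma 1 also gives a uniform lower bound on $\Sigma$. Apply Theorems 1 and 2, noting that $P_n\in\mathscr U_h$ for large $n$. □

**Proof of Theorems 3 and 4.** Set $\gamma=0$ for Theorem 3.

*Step 1: reduction to nearby parameters.* It suffices to show that for every $\theta$ there is an integer $\Lambda$ with

$$\liminf_{n\to\infty}\ n^\gamma\sum_{\lambda=0}^\Lambda R_n(\theta+\lambda\delta)>0. \tag{15}$$

The reduction is the classical argument that superefficiency is confined to a null set. The function $g_n=\min(1,n^\gamma R_n)$ is continuous on $(0,1)$; extend it by zero. Let $B=\{\theta\in(0,1):g_n(\theta)\to0\}$. For every integer $\lambda$,

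$$\int_Bg_n(\theta+\lambda\delta)\,d\theta\le\int_Bg_n+\operatorname{Leb}\big((B+\lambda\delta)\setminus B\big)\longrightarrow0 .$$

By Fatou's lemma, (15) fails for all $\Lambda$ at almost every point of $B$. So $B$ is null.

Fix $\theta$, and write $\theta_n=\theta+\lambda\delta$. The Hellinger affinity between the laws of $(\zeta_1,\dots,\zeta_{n+1})$ under $\theta$ and $\theta_n$ is

$$\Big(\sqrt{\theta\theta_n}+\sqrt{(1-\theta)(1-\theta_n)}\Big)^{n+1},$$

which has a positive limit. The last sum in (13) is at least half its square. It remains to find intervals whose probabilities differ by at least $cn^{-\gamma}$.

Our kernels have the form $h_{f,\chi}$, where $\chi$ does not depend on $\theta$, is centered and has covariance $\theta I$. Under $\theta_n$, we apply Lemma 2 to $\phi=\chi/\sqrt{\theta_n}$ and use $h_{f,\chi}=\theta_n^{m/2}h_{f,\phi}$.

*Step 2: a flat supremum.* We construct a bounded set $\mathscr K\subset\mathscr H_m$ in two variables and an open disc $U$ such that

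$$\sup_{f\in\mathscr K}|f(x)|=1\quad\text{for all }x\in U. \tag{16}$$

For $m=2$, take the polynomials $1-\langle e,x\rangle^2$ with $|e|=1$, and the unit disc. For $m\ge3$ and large $s$, let

$$f_s(x)=H_{m-2}(x_1)(1-x_2^2)-\frac{H_{m-2}'(s)}{H_m'(s)}H_m(x_1).$$

Then $f_s\in\mathscr H_m$ and $\nabla f_s(s,0)=0$. At $(s,0)$, the mixed second derivative vanishes and, as $s\to\infty$,

$$f_s\sim\frac2m s^{m-2},\qquad\partial_1^2f_s\sim-2(m-2)s^{m-4},\qquad\partial_2^2f_s\sim-2s^{m-2}.$$

Fix $s_0$ so large that the value is positive and the Hessian is negative definite. For $z$ near $(s_0,0)$, let $O_z$ be the rotation taking $z$ to $(|z|,0)$, and put

$$f^z(x)=f_{|z|}(O_zx)/f_{|z|}(|z|,0).$$

By continuity, there is a small disc $U$ about $(s_0,0)$ such that every $f^z$, $z\in U$, is positive and concave on $U$. Since $f^z(z)=1$ and $\nabla f^z(z)=0$, the set $\mathscr K=\{f^z:z\in U\}$ satisfies (16).

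In both cases, replace $\mathscr K$ by a countable dense subset, which leaves (16) unchanged.

*Step 3: Theorem 3.* Take $\chi(\zeta)=\zeta$, $\mathscr F=\{h_{f,\chi}:f\in\mathscr K\}$ and $T_n=\sup_{\mathscr F}|T_n(h)|$. In two variables, $\mathscr H_m$ has dimension $m+1$.

Under $\theta_n$, $S_n$ converges to $N(0,I_2)$, and $\limsup_nn\,\mathbb E|M_n-I|^2$ is bounded independently of $\lambda$. By (5), (16) and Chebyshev's inequality, there are $b,c>0$, independent of $\lambda$, such that for all large $n$,

$$\mathbb P_{\theta_n}(T_n\in\mathcal I_\lambda)\ge c,\qquad\mathcal I_\lambda=\big[\theta_n^{m/2}-b\delta,\ \theta_n^{m/2}+b\delta\big].$$

Fix an integer $J\ge2/c$. For a sufficiently large integer $\lambda_0$, the intervals $\mathcal I_{\lambda_0},\mathcal I_{2\lambda_0},\dots,\mathcal I_{J\lambda_0}$ are disjoint for all large $n$. Under $\theta$, one of them has probability at most $c/2$. Inequality (13) gives (15) with $\gamma=0$ and $\Lambda=J\lambda_0$.

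*Step 4: Theorem 4.* In case (a), take $\chi=\zeta_i^{(1)}$ and $f=H_m$. Let $z_0$ be a zero of $H_m'=mH_{m-1}$, and put $a_0=H_m(z_0)$ and $p=H_m-a_0$. Hermite polynomials have simple real zeros, so $a_0\ne0$ and the largest multiplicity of a real zero of $p$ is $k=2$.

In case (b), take

$$\chi=\Big(\zeta_i^{(1)},\ \frac{\zeta_i^{(2)}-\zeta_{i+1}^{(2)}}{\sqrt2}\Big),\qquad f(x,y)=\operatorname{Re}(x+iy)^m+H_m(y).$$

Put $a_0=H_m(0)\ne0$, $p(z)=z^m$ and $k=m$. The second coordinate of $S_n$ is $O(\delta)$.

In both cases, let $V_n$ be the first coordinate of $S_n$, and let $\mathscr A$ be generated by the $\zeta_i^{(2)}$. The diagonal entries of $M_n$ are $\mathscr A$-measurable, with variances $O(1/n)$. Hoeffding's inequality, applied separately to even and odd indices, gives $|M_n-I|\le\delta\log n$ outside an event of probability $O(1/n)$. Given $\mathscr A$, the variable $V_n$ is a normalized sum of independent signs, with variance $(M_n)_{11}$. Theorem A1 therefore supplies a standard Gaussian $G$, independent of $\mathscr A$, with $|V_n-G|\le n^{-1/3}$ outside an event of probability $O(1/n)$.

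In case (b), $f$ is even in $y$. Thus $\partial_x\partial_yf(S_n)=O(\delta(1+|V_n|)^m)$, and the off-diagonal term in (6) is negligible. In both cases, (6) gives, outside these events,

$$\big|\theta_n^{-m/2}\big(T_n(h)-\theta^{m/2}a_0\big)-p(V_n)-\delta u_n\big|\le\delta\beta_n(1+|V_n|)^m,$$

where

$$\beta_n=C\Big(1+\sqrt n\sum_j|(M_n)_{jj}-1|\Big),\qquad u_n=\frac{a_0}{\delta}\Big(1-(\theta/\theta_n)^{m/2}\Big)\longrightarrow\frac{a_0m\lambda}{2\theta}.$$

For large $n$, $\mathbb E\beta_n^2$ is bounded independently of $\lambda$. Apply Lemma 5(i) with $\lambda=0$, and Lemma 5(ii) with a large integer $\lambda$. Since $\theta_n\ge\theta$, the probabilities of

$$\big\{|T_n(h)-\theta^{m/2}a_0|\le\theta^{m/2}b\delta\big\}$$

under $\theta$ and $\theta_n$ differ by at least $c\delta^{1/k}=cn^{-\gamma}$. Inequality (13) gives (15). □

**Proof of (7).** With $\phi(x)=x$, write $M_n=\hat sI+N_n$, where $\hat s=n^{-1}\sum_iR_i^2$ and $N_n$ has zero diagonal. For $B=S_nS_n^{\mathsf T}-M_n$, we have $T_n(h_e)=\operatorname{tr}B-e^{\mathsf T}Be$. Hence

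$$\Big|\sup_e|T_n(h_e)|-\max\big\{(d-1)\hat s,\ |S_n|^2-(d-1)\hat s\big\}\Big|\le\|N_n\|_{\rm op}.$$

The same inequality holds with $w_iX_i$ in place of $X_i$; mark those quantities with a star. In either case, the probability that the second entry of the maximum is the larger tends to $\mathbb P(\chi_d^2>2d-2)$, which vanishes as $d\to\infty$.

For Efron's weights, $n^{-1}\sum_iw_i^4\to4$ in probability. By the central limit theorem, applied given the weights in the starred case, $\sqrt nN_n$ and $\sqrt nN_n^*$ converge to symmetric Gaussian matrices. Their entries above the diagonal are independent, with variances $2$ and $8$ respectively, so their expected operator norms are $O(\sqrt d)$. It follows that

$$\frac{\sqrt n}{d-1}\Big(\sup_e|T_n^*(h_e)|-\sup_e|T_n(h_e)|\Big)-\frac1{\sqrt n}\sum_i(w_i^2-1)R_i^2$$

tends to zero in probability as $n\to\infty$ and then $d\to\infty$. By the central limit theorem for permuted sums [16], the last normalized sum converges conditionally to $N(0,3)$, in probability. This proves (7). □

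## Appendix A

The following known results are used above. Couplings are constructed on an extension of the probability space, by Strassen's theorem.

**Theorem A1** ([17]). *Let $\eta_1,\dots,\eta_N$ be independent centered vectors in $\mathbb R^d$ with $|\eta_j|\le B$. For each $x>0$ there is a centered Gaussian vector $Z$, with the covariance of $\sum_j\eta_j$, such that $\mathbb P(|\sum_j\eta_j-Z|>C_dBx)\le C_de^{-x}$.*

**Theorem A2** ([18,19]). *Let $(a_{ij})$ be a real $l\times l$ array, $\pi$ a uniform random permutation, and $H=\sum_ja_{j\pi(j)}$. For an absolute constant $C$ and all $x>0$,*

$$\mathbb P\Big(|H-\mathbb EH|>C\Big(\frac xl\sum_{i,j}a_{ij}^2\Big)^{1/2}+Cx\max_{i,j}|a_{ij}|\Big)\le Ce^{-x}.$$

**Theorem A3** ([20], Corollary 9.2, specialized to finite chains). *For a stationary finite chain and a centered $\phi$ with nonsingular $\Sigma$, the Prokhorov distance between the law of $S_n$ and $N(0,\Sigma)$ is $O(n^{-1/2})$. Equivalently, there is a coupling with $\mathbb P(|S_n-Z|>Cn^{-1/2})\le Cn^{-1/2}$.*

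**Theorem A4** ([21]). *Let $V\subset\mathbb R^d$ be a real algebraic set of codimension at least two, defined by polynomials of degree at most $m$. For $0<r\le1$, the $r$-neighborhood of $V$ has volume at most $C(d,m)r^2$ in any unit cube.*
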